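\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,dsfont,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\vec[1]{\mathbf{#1}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\Ind}{\mathds{1}}
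\newcommand{\x}{\vec x}
\newcommand{\z}{\vec z}
\newcommand{\w}{\vec w}
\newcommand{\bu}{\vec u}
\newcommand{\bv}{\vec v}
\newcommand{\wstar}{{\vec w}^{\ast}}
\newcommand{\ustar}{{\vec u}^{\ast}}

\title{Learning Margin Halfspaces with Massart Noise\\ Below the Noise Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small an error can be attained efficiently when learning $\gamma$-margin halfspaces with Massart noise of rate at most $\eta$. Known polynomial-time learners guarantee error $\eta+\eps$, even when the optimal error $\opt$ is far smaller. We show that the fraction $\kappa$ of the gap $\eta-\opt$ that can be closed in polynomial time is $\widetilde\Theta(\gamma)$: every $\kappa=O(\gamma\log^2(1/\gamma))$ is achievable, and no efficient Statistical Query (SQ) algorithm achieves $\kappa=\omega(\gamma\log^{5/2}(1/\gamma))$. We also determine the cost of closing the whole gap. Our algorithm finds a halfspace with error $\opt+\eps$ in time $d\cdot(1/\eps)^{O(1/\sqrt\gamma)}$, and we prove an SQ lower bound of $2^{\Omega(1/\sqrt\gamma)}$ for $\eps=\gamma^{1/3}$. The best previous exponents were $\widetilde O(1/\gamma)$ for improper and $\widetilde O(1/\gamma^2)$ for proper learners. Both upper bounds come from one algorithm, which runs online SGD on a reweighted LeakyReLU loss while a second online learner chooses the weights.
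\end{abstract}

\section{Introduction}

This paper concerns the accuracy that efficient algorithms can attain when learning margin halfspaces with Massart noise~\cite{MN06}. A halfspace is a function $\x\mapsto\sign(\w\cdot\x)$ on $\R^d$, where $\sign(0)=1$. When the labels are clean and all examples stay at distance $\gamma$ from the separating hyperplane, the Perceptron algorithm reaches any error $\eps$ in time $\poly(d,1/\gamma,1/\eps)$. Under Massart noise, each label is flipped with a probability that is bounded but may otherwise depend arbitrarily on the example.

\begin{definition}[Massart Margin Halfspaces]\label{def:model}
Let $\eta\in[0,1/2]$ and $\gamma\in(0,1)$. A distribution $D$ on $\mathbb S^{d-1}\times\{\pm1\}$ is an \emph{$(\eta,\gamma)$-instance} if there is a unit vector $\wstar$ such that, almost surely,
\[
|\wstar\cdot\x|\ge\gamma\qquad\text{and}\qquad \eta(\x):=\pr[y\ne\sign(\wstar\cdot\x)\mid\x]\le\eta\;.
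\]
The learner knows $\eta,\gamma$ and receives i.i.d.\ samples from $D$. It seeks a hypothesis $h$ with small error $\err_D(h)=\pr_{(\x,y)\sim D}[h(\x)\ne y]$, and it is \emph{proper} if $h$ is a halfspace.
\end{definition}

The least possible error is $\opt=\E[\eta(\x)]$. Polynomial-time algorithms are known to reach the weaker benchmark $\eta+\eps$~\cite{DGT19,CKMY20}. Diakonikolas and Zarifis~\cite{DZ24}, and independently Chandrasekaran, Kontonis, Stavropoulos and Tian~\cite{CKST24}, reach it with $\widetilde O(1/(\gamma^2\eps^2))$ samples by online SGD on a reweighted LeakyReLU loss.

The benchmark $\eta$ is usually justified by the hardness results of~\cite{DK22,NT22,DKMR22}. These results do not locate the threshold when there is a margin. Those of~\cite{DK22,DKMR22} rule out error below a constant multiple of $\eta$, and the sharp result of~\cite{NT22} uses instances with superpolynomially small margin. Meanwhile, the analysis of~\cite{DZ24} has some room in it: the proof of their Claim~2.3 discards a nonnegative term that is at least $2\gamma(\eta-\eta(\x))$. This suggests measuring a learner by how much of the gap between $\eta$ and $\opt$ it closes.

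\begin{definition}[Gain]
A learner has \emph{gain} $\kappa\in[0,1]$ with accuracy $\eps$ if, on every $(\eta,\gamma)$-instance, with probability at least $2/3$ its output satisfies
\[
\err_D(h)\le\eta-\kappa\,(\eta-\opt)+\eps\;.
\]
\end{definition}

The guarantees above correspond to gain $0$. To our knowledge, gain $1$ was available only through agnostic learners. These take time $\poly(d)(1/\eps)^{\widetilde O(1/\gamma)}$~\cite{SSS11}, or $\poly(d)(1/\eps)^{\widetilde O(1/\gamma^2)}$ if the output must be a halfspace~\cite{BS00}. This leads to the following question:
\begin{center}
\emph{How much gain does a margin allow in polynomial time,\\ and how much time does a larger gain require?}
\end{center}
We show that the best polynomial-time gain is $\widetilde\Theta(\gamma)$, and that gain $1$ with accuracy $\gamma^{1/3}$ costs $2^{\widetilde\Theta(1/\sqrt\gamma)}$. The lower bounds hold in the Statistical Query model.

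\subsection{Our Results and Techniques}

Our algorithm has one integer parameter $K$, which trades running time for gain.

\begin{theorem}[Main Algorithmic Result]\label{thm:alg}
For every integer $K\ge1$ and every $\eps\in(0,1/2)$, there is a proper learner with accuracy $\eps$ and gain at least
\[
\max\Big\{\frac{K^2\gamma}{2+K^2\gamma}\,,\ 1-8e^{-K\sqrt\gamma}\Big\}
\]
that draws $n=81^K\cdot\widetilde O(1/(\gamma^2\eps^2))$ samples and runs in time $O((d+K)n^2)$. In particular:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Gain $\gamma/3$ is achievable in polynomial time with $\widetilde O(1/(\gamma^2\eps^2))$ samples.
\item Any gain $\kappa\le1/2$ is achievable in time $2^{O(\sqrt{\kappa/\gamma})}\poly(d,1/\gamma,1/\eps)$. This is polynomial for $\kappa=O(\gamma\log^2(1/\gamma))$.
\item Error $\opt+\eps$ is achievable in time $d\cdot(1/\eps)^{O(1/\sqrt\gamma)}$.
\end{enumerate}
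\end{theorem}

The theorem allows $\eta=1/2$. Part (c) therefore applies to every distribution that has a $\gamma$-margin halfspace as a Bayes classifier. For comparison, under the randomized Exponential Time Hypothesis, a proper \emph{agnostic} learner needs time $2^{(1/\gamma)^{2-o(1)}}$ even for a constant-factor approximation~\cite{DKM19}.

We next show that the two ends of this tradeoff are nearly optimal.

\begin{definition}[SQ Algorithms \cite{Kea98}]
A statistical query with tolerance $\tau$ is a function $\psi(\x,y)\in[-1,1]$. It is answered by any number within $\tau$ of $\E_D[\psi]$. An SQ algorithm has \emph{complexity} at most $q$ if it accesses $D$ through at most $q$ queries, each with tolerance at least $1/q$.
\end{definition}

\begin{theorem}[Main Lower Bound]\label{thm:lb}
For every $\eta\in(0,1/2]$ there are $c,C,\gamma_0>0$ such that the following hold for all $\gamma<\gamma_0$ and all SQ learners, proper or not, for $(\eta,\gamma)$-instances in dimension $\lfloor1/\gamma\rfloor$. Write $\ell=\log(1/\gamma)$.
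\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Gain $\kappa\ge C\gamma\ell^{5/2}$ with accuracy $\gamma$ requires complexity $\exp(c(\kappa/\gamma)^{2/5})$.
\item Error $\opt+\gamma^{1/3}$ requires complexity $\exp(c/\sqrt\gamma)$.
\item Error $\eta-\gamma\exp(\ell^{0.95})=\eta-\gamma^{1-o(1)}$ requires complexity $\exp(\ell^{3/2})$, even under the promise that $\opt\le\exp(-\ell^{1/4})$.
\end{enumerate}
\end{theorem}

The bound in (a) is superpolynomial once $\kappa=\omega(\gamma\log^{5/2}(1/\gamma))$. Our upper and lower bounds on the polynomial-time gain thus differ by a factor of $\sqrt{\log(1/\gamma)}$. Part (b) matches Theorem~\ref{thm:alg}(c) up to a factor of $\log(1/\gamma)$ in the exponent. Part (c) shows that the efficiently attainable error remains $\eta-\gamma^{1\pm o(1)}$ when almost all labels are clean. For intermediate gains our bounds do not match: the exponent of $\kappa/\gamma$ lies between $2/5$ and $1/2$.

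\paragraph{Brief Overview of Techniques}
The structural lemma of~\cite{DZ24} holds separately at each point $\x$. It therefore survives multiplication by nonnegative weights, even weights that change in every round and depend on the current hypothesis. In effect, SGD can keep its \emph{weighted} error below $\eta$ against an opponent who chooses the weights.

The most useful opponent would put weight at most $1-\kappa$ where the hypothesis agrees with the target, and weight at least $1+\kappa$ where it disagrees. Weighted error at most $\eta$ then implies gain $\kappa$. These weights depend on $\wstar$, but they can be taken to be a polynomial in $\sign(\w\cdot\x)\,\wstar\cdot\x$. Such a polynomial is a linear function of known features, so a second online learner can compete with it. On the side of disagreement the weight needs only a lower bound. We can therefore use the growth of a Chebyshev polynomial just outside $[-1,1]$, which gives $\kappa\approx K^2\gamma$ at degree $K$. The polynomial is used only for weighting, so every iterate remains a halfspace.

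For the lower bound we start, as in~\cite{NT22}, from a Gaussian restricted to a periodic comb along a hidden direction. For one of the two labels we displace the central teeth of the comb. A displacement that is large enough to create a margin can be detected by statistical queries. Our new step cancels it exactly at all low frequencies. We split a tooth into two at distance $\alpha$ on either side, and change the mass of the tooth $j$ steps away by about $(-1)^j\alpha^2/j^2$. Both the resulting margin and the required slack in the noise rate scale as $\alpha^2$. This is why the threshold is linear in $\gamma$. Appendix~\ref{app:related} gives the sources of the ideas we use.

\subsection{Notation}

Vectors are in boldface and logarithms are natural. Tensors are viewed as vectors with the Euclidean norm $\|\cdot\|_2$. We write $\proj_R$ for the projection onto the ball of radius $R$ about the origin, and $a_+=\max(a,0)$. The error of $\sign(\w\cdot\x)$ is $\err_D(\w)$, and its error conditioned on $\x$ is $\err(\w,\x)$. Thus $\err(\w,\x)$ equals $\eta(\x)$ if $\sign(\w\cdot\x)=\sign(\wstar\cdot\x)$, and $1-\eta(\x)$ otherwise. Running times count arithmetic operations. The Fourier transform is $\widehat F(\xi)=\int F(s)e^{-i\xi s}\,ds$.

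\section{The Algorithm and its Analysis: Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

Fix $K\ge1$ and set
\begin{equation}\label{eq:kappa}
\vartheta=\operatorname{arcsinh}\sqrt\gamma\;,\qquad
\kappa_K=\frac{\sinh^2(K\vartheta)}{2+\sinh^2(K\vartheta)}\;,\qquad B=9^K\;.
\end{equation}
The algorithm maintains two vectors. The first is the hypothesis $\w\in\R^d$. To update it we use
\[
e(\w,\x,y)=\Ind\{\sign(\w\cdot\x)\ne y\}-\eta\;,\qquad
\vec g(\w,\x,y)=e(\w,\x,y)\,\frac{\sign(\w\cdot\x)\,\x}{\max(|\w\cdot\x|,\gamma)}\;.
\]
Up to constants, $\vec g$ is the clipped and reweighted LeakyReLU gradient of~\cite{DZ24}. Note that $|e|\le1$ and $\|\vec g\|_2\le1/\gamma$.

The second vector, $\bu$, assigns weights to examples through the feature map
\[
\phi(\z)=\frac{1}{\sqrt{K+1}}\big(1,\z,\z^{\otimes2},\dots,\z^{\otimes K}\big)\;,
\]
which sends unit vectors to unit vectors. The weight of $\x$ is $\big(\bu\cdot\phi(\sign(\w\cdot\x)\x)\big)_+$. The update of $\bu$ raises the weight of an example on which $\w$ makes a mistake. It lowers the weight of any other example, unless the inner product is already negative.

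\begin{center}
\fbox{\parbox{5.9in}{
{\bf Input:} Samples from an $(\eta,\gamma)$-instance $D$; integers $K,T,N\ge1$.\\
{\bf Output:} A weight vector $\widehat\w$.
\begin{enumerate}[itemsep=0pt]
\item Set $\w_1\gets\vec0$, $\bu_1\gets\vec 0$, $\lambda_w\gets\gamma/(B\sqrt T)$ and $\lambda_u\gets B/\sqrt T$.
\item For $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item Draw $(\x_t,y_t)\sim D$. Let $e_t=e(\w_t,\x_t,y_t)$ and $\vec g_t=\vec g(\w_t,\x_t,y_t)$.
\item Let $\phi_t=\phi(\sign(\w_t\cdot\x_t)\x_t)$ and $a_t=(\bu_t\cdot\phi_t)_+$.
\item Let $e'_t=e_t$ if $\bu_t\cdot\phi_t\ge0$, and $e'_t=(e_t)_+$ otherwise.
\item Set $\w_{t+1}\gets\proj_1(\w_t-\lambda_wa_t\vec g_t)$ and $\bu_{t+1}\gets\proj_B(\bu_t+\lambda_ue'_t\phi_t)$.
\end{enumerate}
\item Return the vector among $\w_1,\dots,\w_T$ with the fewest mistakes on $N$ fresh samples.
\end{enumerate}}}

\medskip
Algorithm 1: Online SGD with Learned Weights
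\end{center}

\begin{theorem}\label{thm:detailed}
Let $\eps,\delta\in(0,1)$, $T=\lceil200B^2\log(2/\delta)/(\gamma^2\eps^2)\rceil$ and $N=\lceil8\log(4T/\delta)/\eps^2\rceil$. On any $(\eta,\gamma)$-instance, with probability at least $1-\delta$, Algorithm~1 returns $\widehat\w$ with
\[
\err_D(\widehat\w)\le\eta-\kappa_K(\eta-\opt)+\eps\;.
\]
It draws $T+N$ samples and can be implemented in time $O((d+K)T^2+dNT)$.
\end{theorem}

The proof combines two pointwise inequalities. In both, $\x$ is any point satisfying the conditions of Definition~\ref{def:model}. The first is the structural lemma of~\cite{DZ24} (see also~\cite{CKST24}), which we prove in our normalization.

\begin{lemma}[\cite{DZ24}]\label{lem:dz}
For every $\w$, we have $\E[\vec g(\w,\x,y)\mid\x]\cdot(\w-\wstar)\ge\err(\w,\x)-\eta$.
\end{lemma}
\begin{proof}
Let $b=\sign(\w\cdot\x)$. The left-hand side equals
\[
(\err(\w,\x)-\eta)\cdot\frac{|\w\cdot\x|-b\,\wstar\cdot\x}{\max(|\w\cdot\x|,\gamma)}\;.
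\]
If $b=\sign(\wstar\cdot\x)$, the first factor is nonpositive and the fraction is at most $1$. Otherwise the first factor is $1-\eta(\x)-\eta\ge0$. The numerator is then at least $|\w\cdot\x|+\gamma$, so the fraction is at least $1$.
\end{proof}

The second inequality provides a single vector $\ustar$ whose weights work against all hypotheses.

\begin{lemma}[Reweighting Lemma]\label{lem:weights}
There is a vector $\ustar$, depending only on $\wstar,\gamma,K$, with $\|\ustar\|_2\le B$ and the following property. For every $\w$ and $\x$, the weight $a^*=\ustar\cdot\phi(\sign(\w\cdot\x)\x)$ is nonnegative and satisfies
\[
a^*\,(\err(\w,\x)-\eta)\ \ge\ \err(\w,\x)-\eta+\kappa_K\,(\eta-\eta(\x))\;.
\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_K$, let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, and define
\[
Q(s)=(1-\kappa)\,\frac{1+\mathsf T_K(1-2s)}{2}=\sum_{j=0}^Kq_js^j\;.
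\]
For $s\in[0,1]$ we have $0\le Q(s)\le1-\kappa$. The polynomial $\mathsf T_K$ increases on $[1,\infty)$, and $1+2\gamma=\cosh(2\vartheta)$. Hence, for $s\le-\gamma$,
\[
Q(s)\ge(1-\kappa)\,\frac{1+\cosh(2K\vartheta)}{2}=(1-\kappa)\cosh^2(K\vartheta)=1+\kappa\;.
\]
All roots of $\mathsf T_K(1-2s)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $\mathsf T_K(3)\le6^K$, and so $\sum_j|q_j|\le6^K$. Let $\ustar=\sqrt{K+1}\,\big(q_j(\wstar)^{\otimes j}\big)_{j=0}^K$. Then $\|\ustar\|_2\le\sqrt{K+1}\,6^K\le B$ and $a^*=Q(\sign(\w\cdot\x)\,\wstar\cdot\x)$.

Put $\bar e=\err(\w,\x)-\eta$. If $\w$ and $\wstar$ agree at $\x$, then $0\le a^*\le1-\kappa$ and $\bar e=-(\eta-\eta(\x))\le0$. If they disagree, then $a^*\ge1+\kappa$ and $\bar e=1-\eta-\eta(\x)\ge\eta-\eta(\x)\ge0$. In both cases,
\[
a^*\bar e\ge\bar e+\kappa|\bar e|\ge\bar e+\kappa(\eta-\eta(\x))\;.\qedhere
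\]
\end{proof}

We also use the standard regret bound for online gradient descent.

\begin{fact}[\cite{Zin03}]\label{fact:ogd}
Let $\vec h_1,\dots,\vec h_T$ be any vectors of norm at most $G$. Let $\bv_1=\vec0$ and $\bv_{t+1}=\proj_R(\bv_t-\frac{R}{G\sqrt T}\vec h_t)$. Then $\sum_{t=1}^T\vec h_t\cdot(\bv_t-\bv)\le RG\sqrt T$ whenever $\|\bv\|_2\le R$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
Let $a_t^*=\ustar\cdot\phi_t$. Both $a_t$ and $a_t^*$ lie in $[0,B]$. We track the joint progress of the two learners through
\[
Z_t=a_t\,\vec g_t\cdot(\w_t-\wstar)+e_t\,(a_t^*-a_t)\;,
\]
which satisfies $|Z_t|\le3B/\gamma$.

\begin{claim}\label{clm:regret}
On every run, $\sum_{t=1}^TZ_t\le2B\sqrt T/\gamma$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:regret}]
Fact~\ref{fact:ogd} with $R=1$ and $G=B/\gamma$ gives $\sum_ta_t\vec g_t\cdot(\w_t-\wstar)\le B\sqrt T/\gamma$. Next, we have
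\[
e_t(a_t^*-a_t)\le e'_t\,(\ustar-\bu_t)\cdot\phi_t\;.
\]
Indeed, this is an equality if $\bu_t\cdot\phi_t\ge0$. Otherwise $a_t=0$, and since $a_t^*\ge0$ we get $e_ta_t^*\le(e_t)_+(a_t^*-\bu_t\cdot\phi_t)$. By Fact~\ref{fact:ogd} with $\vec h_t=-e'_t\phi_t$, $R=B$ and $G=1$, the right-hand sides sum to at most $B\sqrt T$.
\end{proof}

Let $\mathcal F_{t-1}$ be the $\sigma$-algebra generated by the first $t-1$ samples. The weights $a_t$ and $a_t^*$ are determined by $\mathcal F_{t-1}$ and $\x_t$; they do not depend on $y_t$. Write $\bar e_t=\err(\w_t,\x_t)-\eta$. We apply Lemma~\ref{lem:dz}, multiplied by $a_t\ge0$, and then Lemma~\ref{lem:weights}:
\begin{equation}\label{eq:key}
\E[Z_t\mid\mathcal F_{t-1},\x_t]\ \ge\ a_t\bar e_t+\bar e_t(a_t^*-a_t)\ =\ a_t^*\bar e_t\ \ge\ \bar e_t+\kappa_K(\eta-\eta(\x_t))\;.
\end{equation}
Averaging over $\x_t$ gives $\E[Z_t\mid\mathcal F_{t-1}]\ge\err_D(\w_t)-\eta+\kappa_K(\eta-\opt)$.

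Each $Z_t$ lies in a fixed interval of length $6B/\gamma$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$,
\[
\sum_{t=1}^T\big(\E[Z_t\mid\mathcal F_{t-1}]-Z_t\big)\le\frac{3B}{\gamma}\sqrt{2T\log(2/\delta)}\;.
\]
Together with Claim~\ref{clm:regret}, this yields
\[
\frac1T\sum_{t=1}^T\err_D(\w_t)-\eta+\kappa_K(\eta-\opt)\le\frac{7B}{\gamma}\sqrt{\frac{\log(2/\delta)}{T}}\le\frac\eps2\;.
\]
Some iterate has error at most the average. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all $T$ empirical errors in Step~3 are within $\eps/4$ of the true errors. The error bound follows.

For the running time, we store $\bu_t$ as a linear combination of $\phi_1,\dots,\phi_{t-1}$, together with its norm. Since $\phi(\z)\cdot\phi(\z')=\frac1{K+1}\sum_{j=0}^K(\z\cdot\z')^j$, we can compute $\bu_t\cdot\phi_t$ in time $O((d+K)t)$. This value determines the norm after the update, and the projection only rescales the coefficients. Step~3 takes time $O(dNT)$.
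\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $\delta=1/3$ in Theorem~\ref{thm:detailed}. Since $\sinh(K\vartheta)\ge K\sinh\vartheta=K\sqrt\gamma$, we have $\kappa_K\ge K^2\gamma/(2+K^2\gamma)$. Since $\vartheta\ge\sqrt\gamma/2$, we also have
\[
1-\kappa_K=\frac{2}{1+\cosh^2(K\vartheta)}\le8e^{-K\sqrt\gamma}\;.
\]
For (a) take $K=1$, and for (b) take $K=\max(1,\lceil2\sqrt{\kappa/\gamma}\rceil)$. For (c) take accuracy $\eps/2$ and $K=\lceil\log(8/\eps)/\sqrt\gamma\rceil$, so that $(1-\kappa_K)(\eta-\opt)\le\eps/2$.
\end{proof}

\begin{remark}[Online Learning]
Neither Claim~\ref{clm:regret} nor \eqref{eq:key} uses that the examples are i.i.d. Suppose, as in~\cite{DKTZ24}, that an adversary chooses each $\x_t$ and its flip probability $\eta_t\le\eta$. Then the predictions $\sign(\w_t\cdot\x_t)$ make at most $(1-\kappa_K)\eta T+\kappa_K\E[\sum_t\eta_t]+2B\sqrt T/\gamma$ mistakes in expectation.
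\end{remark}

\begin{remark}[SQ Implementation]
We may replace $a_t\vec g_t$ and $e'_t\phi_t$ by estimates of their expectations, obtained with one statistical query per coordinate. Fact~\ref{fact:ogd} applies to the estimates, and $\ell_2$-errors of size $\eps/B$ add $O(\eps)$ to the average regret. This gives an SQ algorithm with gain $\kappa_K$ and complexity $\poly((2d)^K,1/\gamma,1/\eps)$. For $d\le1/\gamma$, gain $\gamma/3$ thus has polynomial SQ complexity, and error $\opt+\gamma^{1/3}$ has SQ complexity $2^{\widetilde O(1/\sqrt\gamma)}$.
\end{remark}

\section{The Hard Instances and their Analysis: Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

All three lower bounds come from one family of instances. Its parameters are the dimension $m$ of a Gaussian, the number $2r+1$ of displaced teeth, and the displacement $\alpha$.

\begin{proposition}\label{prop:hard}
Let $\eta\in(0,1/2]$ and $\alpha\in(0,\eta/4]$. Let $m\ge1$ and $r\ge0$ be integers with $L:=24(r+1)/\alpha\le e^{m/100}$. Put
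\[
\tau=e^{-m/100}\;,\qquad \gamma^*=\frac{\alpha^2}{(30m(m+r^2+1))^{2r+1}}\;.
\]
There are a number $p\in[\eta-2\alpha^2,\eta]$ and a family of $(\eta,\gamma^*)$-instances in dimension at most $1/\gamma^*$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every instance has $\opt\le p-\eta/(6\sqrt m)+\tau$ and $\opt\le e^{-r^2/(3m)}+8\alpha^2+\tau$.
\item For every SQ algorithm of complexity at most $1/\tau$, there are an instance and a valid oracle on which its output has error at least $p-\tau$ with probability at least $9/10$.
\end{enumerate}
\end{proposition}

We first construct the two class-conditional densities along the hidden direction, relative to the Gaussian. They will have the following property.

\begin{definition}
A function $A:\R\to\R$ is \emph{$L$-high-pass} if $A(s)=1+\int e^{i\xi s}\,d\mu(\xi)$ for a complex measure $\mu$ that is supported on $\{|\xi|\ge\pi\}$ and has total variation at most $L$.
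\end{definition}

Let $\beta=\alpha/4$, and let $\Lambda(s)=\beta^{-1}(1-|s|/\beta)_+$ be a triangular tooth of unit mass. Set
\[
S=4\alpha^2\;,\qquad\lambda=\frac1{1+S}\;,\qquad\theta=\frac{\pi\alpha}{\sin\pi\alpha}\;,\qquad c_j=\frac{(-1)^j\alpha^2}{j^2-\alpha^2}\quad(j\in\Z\setminus\{0\})\;.
\]
The following function splits the tooth at $0$ and corrects the remaining teeth:
\[
\Psi(s)=\frac\theta2\big(\Lambda(s-\alpha)+\Lambda(s+\alpha)\big)-\Lambda(s)+\sum_{j\ne0}c_j\Lambda(s-j)\;.
\]
The two densities and the separating polynomial are
\begin{gather*}
A_-(s)=\sum_{j\in\Z}\Lambda(s-j)\;,\qquad A_+(s)=A_-(s)+\lambda\sum_{|k|\le r}\Psi(s-k)\;,\\
P(s)=\prod_{|k|\le r}\Big((s-k)^2-\frac{\alpha^2}4\Big)\;.
\end{gather*}
Let $J=\bigcup_{|k|\le r}(k-\beta,k+\beta)$ be the union of the central teeth.

\begin{lemma}[One-dimensional Construction]\label{lem:1d}
The functions $A_-$ and $A_+$ are nonnegative and $L$-high-pass. We have $A_+\le2\lambda SA_-$ on $J$, and $A_+\ge\lambda A_-$ outside $J$. If $A_-(s)+A_+(s)>0$, then $|P(s)|\ge\alpha^26^{-(2r+1)}$, and $P(s)<0$ exactly when $s\in J$.
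\end{lemma}
\begin{proof}
Since $\alpha\le1/8$, we have $\theta\le1.1$ and $\sum_{j\ne0}|c_j|\le\frac{64}{63}\cdot\frac{\pi^2}3\alpha^2\le S$.

\emph{Spectrum.} The transform $\widehat\Lambda(\xi)=\big(\frac{\sin(\beta\xi/2)}{\beta\xi/2}\big)^2$ is nonnegative, with $\widehat\Lambda(0)=1$ and $\frac1{2\pi}\int\widehat\Lambda=\Lambda(0)=1/\beta$. By Poisson summation, $A_-(s)=\sum_{k\in\Z}\widehat\Lambda(2\pi k)e^{2\pi iks}$. These coefficients sum to $A_-(0)=1/\beta$, so $A_-$ is $(1/\beta)$-high-pass.

On $[-\pi,\pi]$, the $j$-th Fourier coefficient of $\xi\mapsto\cos(\alpha\xi)$ is $(-1)^j\alpha\sin(\pi\alpha)/(\pi(\alpha^2-j^2))$. The series converges absolutely, so
\[
\theta\cos(\alpha\xi)=1-\sum_{j\ne0}c_je^{-ij\xi}\qquad\text{for }|\xi|\le\pi\;.
\]
It follows that
\[
\widehat\Psi(\xi)=\widehat\Lambda(\xi)\Big(\theta\cos(\alpha\xi)-1+\sum_{j\ne0}c_je^{-ij\xi}\Big)
\]
vanishes on $[-\pi,\pi]$. Also $|\widehat\Psi|\le3\widehat\Lambda$ everywhere. By Fourier inversion, each translate of $\Psi$ adds a measure on $\{|\xi|\ge\pi\}$ of total variation at most $3/\beta$. Since $(1+3(2r+1))/\beta\le L$, the function $A_+$ is $L$-high-pass.

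\emph{Ratios.} The function $A_+$ is a combination of teeth with disjoint supports, centered at the integers and at the points $k\pm\alpha$ for $|k|\le r$. The latter have positive coefficients, and $A_-$ vanishes on them. The tooth at an integer $j$ has coefficient $1$ in $A_-$. Its coefficient in $A_+$ is
\[
1-\lambda\Ind\{|j|\le r\}+\lambda\sum_{|k|\le r,\ k\ne j}c_{j-k}\;.
\]
The last term has absolute value at most $\lambda S=1-\lambda$. The coefficient therefore lies in $[0,2\lambda S]$ if $|j|\le r$, and is at least $\lambda$ otherwise.

\emph{The polynomial.} Let $s$ lie in a tooth and let $j$ be the nearest integer. Either $|s-j|<\alpha/4$ or $|s-j|>3\alpha/4$. If $|j|\le r$, the factor of $P$ with $k=j$ is at most $-3\alpha^2/16$ in the first case, and at least $5\alpha^2/16$ in the second. Every factor with $k\ne j$ is at least $1/4-\alpha^2/4\ge1/6$. This gives both the sign and the size of $P(s)$.
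\end{proof}

High-pass functions of different directions are nearly orthogonal under the Gaussian, so a query can correlate with only a few of them. The next two claims are proved in Appendix~\ref{app:proofs}.

\begin{claim}\label{clm:corr}
There is a set $V$ of $\lfloor e^{m/16}\rfloor$ unit vectors in $\R^m$ with the following property. Let $A$ be $L$-high-pass, $\z\sim N(\vec0,I_m)$, and $F_\bv(\z)=A(\sqrt m\,\bv\cdot\z)-1$. Then $|\E[F_\bv]|\le Le^{-m}$ for all $\bv\in V$, and $\sum_{\bv\in V}\E[fF_\bv]^2\le2L^2$ for every measurable $f:\R^m\to[-1,1]$.
\end{claim}

\begin{claim}\label{clm:mass}
Let $s\sim N(0,m)$ and $M_j=\E[\Lambda(s-j)]$. Then $M_0\ge1/(3\sqrt m)$. If $r\ge1$, then also $\sum_{|j|>r}M_j\le e^{-r^2/(3m)}$.
\end{claim}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Define $p$ by $\frac p{1-p}=\lambda\frac\eta{1-\eta}$, and write $p_-=p$ and $p_+=1-p$. Then
\[
\eta\ge p\ge\lambda\eta\ge(1-S)\eta\ge\eta-2\alpha^2\;.
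\]
Since $S\le\eta^2/4$, we also have $p-2S\ge\eta/2$. Put $\rho=Le^{-m/2}$. From $192\le L\le e^{m/100}$ we get $\rho\le\tau/10$.

\emph{The instances.} Let $D_0$ be the law of $(\z,y)$, where $\z\sim N(\vec0,I_m)$ and, independently, $y=\pm1$ with probability $p_\pm$. For $\bv\in V$ write $s=\sqrt m\,\bv\cdot\z$. Let $\nu_\bv$ be the measure with density $A_y(s)\Ind\{\|\z\|_2^2\le4m\}$ with respect to $D_0$, and let $D_\bv$ be its normalization. The example shown to the learner is
\[
\x=\big(\tilde\z/\|\tilde\z\|_2\big)^{\otimes(4r+2)}\;,\qquad\text{where }\tilde\z=(\z,1)\;.
\]
This is a unit vector in dimension $(m+1)^{4r+2}\le1/\gamma^*$. The map $\z\mapsto\x$ is injective and does not depend on $\bv$, so we treat queries and hypotheses as functions of $\z$.

Let $F_{\bv,y}(\z)=A_y(s)-1$, and let $\psi(\z,y)\in[-1,1]$. We have $A_y\le2L$, and the Chernoff bound gives $\pr[\|\z\|_2^2>4m]\le e^{-m/2}$. Hence
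\[
\Big|\int\psi\,d\nu_\bv-\E_{D_0}[\psi]-\sum_{y=\pm1}p_y\E_\z[\psi(\z,y)F_{\bv,y}(\z)]\Big|\le2\rho\;.
\]
Taking $\psi=1$ and using Claim~\ref{clm:corr} shows that the mass of $\nu_\bv$ is within $3\rho$ of $1$. Normalizing therefore changes the integral of any such $\psi$ by at most $3\rho$, and
\begin{equation}\label{eq:query}
\Big|\E_{D_\bv}[\psi]-\E_{D_0}[\psi]\Big|\le\frac\tau2+\max_{y=\pm1}\Big|\E_\z[\psi(\z,y)F_{\bv,y}(\z)]\Big|\;.
\end{equation}

\emph{The margin.} Let $\vec b_k=(\sqrt m\,\bv,-k)$ and $\vec e=(\vec0,1)$, and define
\[
\vec W=\bigotimes_{|k|\le r}\Big(\vec b_k\otimes\vec b_k-\frac{\alpha^2}4\,\vec e\otimes\vec e\Big)\;,\qquad\wstar=\vec W/\|\vec W\|_2\;.
\]
Then $\vec W\cdot\x=P(s)/\|\tilde\z\|_2^{4r+2}$ and $\|\vec W\|_2\le(m+r^2+1)^{2r+1}$. Under $D_\bv$ we have $\|\tilde\z\|_2^2\le5m$. By Lemma~\ref{lem:1d}, almost surely $|\wstar\cdot\x|\ge\gamma^*$, and $\sign(\wstar\cdot\x)=-1$ exactly when $s\in J$.

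\emph{The noise.} Given $\z$, the odds that the label is flipped satisfy
\[
\frac{pA_-(s)}{(1-p)A_+(s)}\le\frac\eta{1-\eta}\quad\text{if }s\notin J\;,\qquad
\frac{(1-p)A_+(s)}{pA_-(s)}\le\frac{2S}\eta\le\frac\eta2\quad\text{if }s\in J\;.
\]
So $D_\bv$ is an $(\eta,\gamma^*)$-instance.

\emph{Part (i).} A flipped label is a label $-1$ outside $J$ or a label $+1$ inside $J$. Thus
\[
\opt\le p\sum_{|j|>r}M_j+2S\sum_{|j|\le r}M_j+3\rho\;.
\]
By Claim~\ref{clm:corr}, $\sum_jM_j=\E[A_-(s)]\le1+\rho$. This gives both $\opt\le p-(p-2S)M_0+4\rho$ and $\opt\le\sum_{|j|>r}M_j+2S+4\rho$. Now apply Claim~\ref{clm:mass}. (The second bound in (i) is trivial for $r=0$.)

\emph{Part (ii).} Say that $\psi$ \emph{detects} $\bv$ if $|\E_{D_\bv}[\psi]-\E_{D_0}[\psi]|>\tau$. By \eqref{eq:query} and Claim~\ref{clm:corr}, applied once for each label, any $\psi$ detects at most $16L^2/\tau^2\le16e^{4m/100}$ vectors. Let the oracle for $D_\bv$ answer $\E_{D_0}[\psi]$ when $\psi$ does not detect $\bv$, and answer exactly otherwise.

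Fix the random bits of the algorithm and run it with the answers $\E_{D_0}[\psi]$. This produces at most $1/\tau$ queries and a hypothesis $h$. Add $\Ind\{h\ne y\}$ to the list of queries. The fraction of $V$ detected by some query on the list is at most
\[
\frac{2e^{m/100}\cdot16e^{4m/100}}{e^{m/16}/2}=64e^{-m/80}\le64\cdot192^{-5/4}<\frac1{10}\;.
\]
For every other $\bv$, the algorithm run on $D_\bv$ receives the same answers and outputs $h$. Moreover, $\err_{D_\bv}(h)\ge\err_{D_0}(h)-\tau\ge p-\tau$, because $p\le1/2$ and $y$ is independent of $\z$ under $D_0$. Averaging over the random bits gives a single $\bv$ for which this happens with probability at least $9/10$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Throughout, $\gamma$ is sufficiently small in terms of $\eta$. Each choice below satisfies $\alpha\le\eta/4$, $m\ge100\ell$, $L\le1/\gamma$ and $\gamma^*\ge\gamma$. Hence Proposition~\ref{prop:hard} applies with $\tau\le\gamma$, and after padding with zero coordinates it yields $(\eta,\gamma)$-instances in dimension $\lfloor1/\gamma\rfloor$. In each case we show that the required error is below $p-\tau$. The complexity must then exceed $e^{m/100}$.

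(a) Let $r=0$, $m=\lfloor(\kappa\eta/(900\gamma))^{2/5}\rfloor$ and $\alpha=m\sqrt{60\gamma}$. Then $m\ge100\ell$ if $C$ is large enough, $\alpha=O(\gamma^{1/10})$, and $\gamma^*\ge\alpha^2/(60m^2)=\gamma$. By (i), $\eta-\opt\ge\eta/(6\sqrt m)-\gamma\ge\eta/(7\sqrt m)$. Since $\kappa\eta\ge900\gamma m^{5/2}$,
\[
\eta-\kappa(\eta-\opt)+\gamma\ \le\ \eta-128\gamma m^2+\gamma\ <\ \eta-120\gamma m^2-\gamma\ \le\ p-\tau\;.
\]

(b) Let $r=0$, $m=\lfloor\eta/(31\sqrt\gamma)\rfloor$ and $\alpha=m\sqrt{60\gamma}\le\eta/4$. By (i),
\[
p-\tau-\opt\ \ge\ \frac\eta{6\sqrt m}-2\gamma\ \ge\ \frac{\sqrt\eta}2\,\gamma^{1/4}\ >\ \gamma^{1/3}\;.
\]

(c) Let $m=\lceil100\ell^{3/2}\rceil$ and $r=\lceil\ell^{0.9}\rceil$, and choose $\alpha$ so that $\gamma^*=\gamma$. Then $\gamma\le\alpha^2\le\gamma\exp(O(\ell^{0.9}\log\ell))$. By (i),
\[
\opt\le\exp(-\Omega(\ell^{0.3}))+\gamma^{1-o(1)}\le\exp(-\ell^{1/4})\;.
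\]
Finally, $p-\tau\ge\eta-2\alpha^2-\gamma>\eta-\gamma\exp(\ell^{0.95})$.
\end{proof}

\section{Conclusions and Open Problems}

With margin $\gamma$, efficient learners can close a $\widetilde\Theta(\gamma)$ fraction of the gap between the noise bound and the optimal error, and closing all of it costs $2^{\widetilde\Theta(1/\sqrt\gamma)}$. The upper bounds are attained by a proper learner, while the lower bounds hold for all SQ learners.

The main remaining question is the exponent in the middle of the tradeoff. For gain $1/2$, our bounds are $\exp(O(\gamma^{-1/2}))$ and $\exp(\Omega(\gamma^{-2/5}))$. The difference arises because the central tooth of our construction has mass only $\Theta(1/\sqrt m)$. A comparable family in which this mass is constant would show that Theorem~\ref{thm:alg}(b) is tight. It would also be of interest to base Theorem~\ref{thm:lb} on a cryptographic assumption.

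\begin{thebibliography}{DKMR22}\small\itemsep0pt
\bibitem[BS00]{BS00} S.~Ben-David and H.~U. Simon. Efficient learning of linear perceptrons. \emph{NIPS}, 2000.
\bibitem[BS12]{BS12} A.~Birnbaum and S.~Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. \emph{NIPS}, 2012.
\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. \emph{NeurIPS}, 2024. arXiv:2501.09851.
\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. \emph{NeurIPS}, 2020.
\bibitem[CO18]{CO18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
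\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
\bibitem[DK22]{DK22} I.~Diakonikolas and D.~M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}, 2022. arXiv:2012.09720.
\bibitem[DKK$^+$22]{DKKTZ22} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. \emph{STOC}, 2022.
\bibitem[DKM19]{DKM19} I.~Diakonikolas, D.~M. Kane, and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019. arXiv:1908.11335.
\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
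\bibitem[DKTZ20]{DKTZ20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning halfspaces with Massart noise under structured distributions. \emph{COLT}, 2020.
\bibitem[DKTZ24]{DKTZ24} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.
\bibitem[DZ24]{DZ24} I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. \emph{NeurIPS}, 2024. arXiv:2501.09691.
\bibitem[GKKT17]{GKKT17} S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler. Reliably learning the ReLU in polynomial time. \emph{COLT}, 2017.
\bibitem[KT14]{KT14} V.~Kanade and J.~Thaler. Distribution-independent reliable learning. \emph{COLT}, 2014.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6), 1998.
\bibitem[MCDD26]{MCDD26} M.~Ma, G.~Cao, J.~Diakonikolas, and I.~Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.
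\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34(5), 2006.
\bibitem[NT22]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. \emph{COLT}, 2022. arXiv:2201.09818.
\bibitem[SSS11]{SSS11} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem[Spa08]{Spa08} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem[Zin03]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Organization} Appendix~\ref{app:related} discusses earlier work and the origins of our techniques. Appendix~\ref{app:proofs} proves the two claims deferred from Section~\ref{sec:lb}.

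\section{Related and Prior Work}\label{app:related}

\subsection{Additional Related Work}

Under structured marginals, error $\opt+\eps$ can be reached in polynomial or quasi-polynomial time; see, e.g.,~\cite{DKTZ20,DKKTZ22}. Without such assumptions, learners for Massart margin halfspaces have been extended to the online~\cite{DKTZ24} and drifting~\cite{MCDD26} settings, with $\eta$ as the benchmark. In the agnostic model, Birnbaum and Shalev-Shwartz~\cite{BS12} trade time for accuracy with an improper learner. In polynomial time they obtain error about $\opt/\gamma$, up to logarithmic factors. This improves on $\eta$ only when $\opt=\widetilde O(\gamma)\cdot\eta$.

Our algorithm combines several known ideas. The update of $\w$ and Lemma~\ref{lem:dz} are due to~\cite{DZ24,CKST24}. A game between a learner and a player who reweights the data appears in~\cite{CKMY20}, where it is used to reach error $\eta+\eps$. Kanade and Thaler~\cite{KT14} used one-sided polynomial approximation to obtain a square-root saving in the exponent for reliable learning, with improper hypotheses. Polynomials of $\wstar\cdot\x$ are represented as short vectors in a kernel space in~\cite{SSS11,GKKT17}. The modified gradient $e'_t$ resembles the reduction from constrained to unconstrained online learning in~\cite{CO18}. What we add is Lemma~\ref{lem:weights} and the coupling~\eqref{eq:key}, which turn a learner for the benchmark $\eta$ into a proper learner that approaches $\opt$.

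\subsection{Comparison with \texorpdfstring{\cite{NT22}}{[NT22]}}

The hidden-direction method is due to~\cite{DKS17}. It was applied to Massart halfspaces, through a polynomial embedding, in~\cite{DK22}. Gaussians that are periodic along a hidden direction are also studied in~\cite{BRST21}. The closest construction to ours is that of Nasser and Tiegel~\cite{NT22}, from whom we take the comb with displaced central teeth.

They leave the other teeth unchanged and bound the resulting error in the moments through the size of the displacement. The displacement must then be superpolynomially small, and so must the margin. In fact, Theorem~\ref{thm:alg}(a) shows that their conclusion, hardness of error $\eta-d^{-\omega(1)}$ when $\opt$ is small, is false for inverse-polynomial margins. Our correction $\Psi$ removes the low frequencies exactly, so $\alpha$ can be as large as a constant. Its alternating coefficients, which decay as $1/j^2$, are reminiscent of \v{S}palek's dual polynomial for OR~\cite{Spa08}. The cost is that the hardness threshold moves from $\eta$ to $\eta-O(\alpha^2)$. By Theorem~\ref{thm:alg}, some loss of this kind is unavoidable.

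\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:proofs}

\subsection{Proof of Claim~\ref{clm:corr}}

Two independent uniformly random unit vectors in $\R^m$ satisfy $|\bv\cdot\bv'|>1/2$ with probability at most $2e^{-m/8}$. By a union bound, there is a set $V$ of $\lfloor e^{m/16}\rfloor$ unit vectors with $|\bv\cdot\bv'|\le1/2$ for all distinct $\bv,\bv'\in V$.

Let $\mu$ be the measure representing $A-1$. Then $|F_\bv|\le L$, and
\[
|\E[F_\bv]|=\Big|\int e^{-m\xi^2/2}\,d\mu(\xi)\Big|\le Le^{-\pi^2m/2}\le Le^{-m}\;.
\]
For distinct $\bv,\bv'\in V$ and $|\xi|,|\xi'|\ge\pi$, we have $\|\xi\bv+\xi'\bv'\|_2^2\ge\xi^2+\xi'^2-|\xi\xi'|\ge\pi^2$. Therefore
\[
|\E[F_\bv F_{\bv'}]|=\Big|\iint e^{-m\|\xi\bv+\xi'\bv'\|_2^2/2}\,d\mu(\xi)\,d\mu(\xi')\Big|\le L^2e^{-m}\;.
\]
The Gram matrix of $(F_\bv)_{\bv\in V}$ thus has absolute row sums at most $L^2(1+|V|e^{-m})\le2L^2$, and the same bound holds for its operator norm. This norm is the squared operator norm of the map $f\mapsto(\E[fF_\bv])_{\bv\in V}$ on square-integrable functions. Hence $\sum_\bv\E[fF_\bv]^2\le2L^2\E[f^2]\le2L^2$. \qed

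\subsection{Proof of Claim~\ref{clm:mass}}

Let $\varphi$ be the density of $N(0,m)$. The function $\Lambda$ is a probability density supported on $[-\beta,\beta]$, and $\beta\le1/32$. Hence $M_0\ge\varphi(\beta)\ge1/(3\sqrt m)$, and $M_j\le\varphi(|j|-\beta)$ for $j\ne0$. For $r\ge1$, the density $\varphi$ decreases on $[r-\beta,\infty)$, so
\[
\sum_{|j|>r}M_j\le2\int_{r-\beta}^\infty\varphi(s)\,ds\le e^{-(r-\beta)^2/(2m)}\le e^{-r^2/(3m)}\;.
\]
This proves the claim. \qed

\end{document}
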